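# Feedback in Envelope Estimation: Wrong-Way Shrinkage and Its Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cook and Zhang (2015) proposed improving an estimator by enveloping it with respect to its own asymptotic covariance. When that covariance depends on the parameter, an error in the estimate also turns the estimated covariance. We ask whether enveloping then still moves the estimate toward the truth. We answer for canonical generalized linear models with unrestricted natural parameter, a fixed number of continuous light-tailed predictors and known envelope dimension $u$.

With normal predictors, the moment-based envelope estimator moves the wrong way in an immaterial principal direction exactly when the predictor variance in that direction lies in one of $u$ explicit intervals. The normal linear model is the only family in which it never loses efficiency. In logistic regression with any positive continuous predictor density having a Gaussian tail bound, one-dimensional envelopes occur at every signal strength. As the signal grows with the mean response fixed, enveloping there multiplies every immaterial variance by a factor tending to $(12+\pi^2)/18$.

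Changing the algorithm is not enough. In Poisson regression, and in every non-normal family when $u\ge2$, no regular rule based only on the estimate and its covariance can gain for one predictor distribution without losing for another. A closed-form correction that estimates the feedback never loses asymptotically and attains the semiparametric efficiency bound.

**Key Words:** Generalized linear models; Krylov subspaces; Semiparametric efficiency.

## 1 Introduction

Envelope methods aim to reduce the variance of an estimator by removing the immaterial part of its error. Suppose that

$$\sqrt n(\widehat\beta-\beta)\to N(0,V),\qquad \beta\in\mathbb R^p,\quad V>0. \tag{1.1}$$

Cook and Zhang (2015) defined the envelope for $\beta$ as the smallest reducing subspace $\mathcal E$ of $V$ that contains $\beta$. They proposed to improve $\widehat\beta$ by projecting it onto an estimate of $\mathcal E$.

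In the linear model, where envelopes originated, $V$ does not involve $\beta$. A new feature of the general definition is that it may. Then $V$ is estimated at $\widehat\beta$, and an error in $\widehat\beta$ turns the matrix that is meant to detect that error. We call this effect *feedback*, and we ask:

> When the covariance depends on the parameter, does enveloping still move the estimate toward the truth?

We recall the estimator in Section 1.1, give an example in Section 1.2, review earlier work in Section 1.3 and outline the results in Section 1.4.

### 1.1 Moment-based envelopes

Let $u=\dim\mathcal E$ and let $\widehat V$ estimate $V$. The moment-based envelope estimator is $\widehat\beta_{\rm env}=\widehat\Gamma\widehat\Gamma^T\widehat\beta$, where $\widehat\Gamma$ minimizes

$$J(\Gamma)=\log|\Gamma^T\widehat V\Gamma|+\log|\Gamma^T(\widehat V+\widehat\beta\widehat\beta^T)^{-1}\Gamma| \tag{1.2}$$

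over semi-orthogonal $p\times u$ matrices. The 1D algorithm (Cook and Zhang 2016) finds the columns one at a time and coincides with (1.2) when $u=1$. Algorithm 3 of Cook and Zhang (2015) iterates. It refits the model within $\operatorname{span}(\widehat\Gamma)$, recomputes $\widehat\beta$ and $\widehat V$ at the refit, and envelopes again.

### 1.2 A logistic example

Section 5.1 of Cook and Zhang (2015) considers logistic regression with zero intercept, $\beta=(0.25,0.25)^T$ and centered normal predictors. The predictor covariance has eigenvalue $\lambda_1=10$ along $\beta$ and $\lambda_2=0.1$ across it, so $u=1$. Enveloping yields a very large gain there. Table 1 shows what happens when only $\lambda_2$ is changed.

| Estimator | $\lambda_2=5$ | $8$ | $10$ | $20$ |
|---|---|---|---|---|
| Moment-based | 0.23 | 1.44 | 1.19 | 0.56 |
| Five iterations of Algorithm 3 | 0.30 | 9.17 | 5.75 | 0.95 |
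| Corrected estimator (5.1) | 0.23 | 0.83 | 1 | 0.54 |
| Envelope likelihood using normality of $X$ | 0.20 | 0.80 | 1 | 0.50 |

Table 1: Asymptotic variance in the immaterial direction, relative to ordinary maximum likelihood. Entries are evaluated by quadrature from Sections 3 and 5 and, for the last row, from Proposition 4 of Cook and Zhang (2015).

The envelope model holds exactly in every column. But when $\lambda_2=8$, an error that turns $\widehat\beta$ through a small angle turns the corresponding eigenvector of $\widehat V$, on average, through $1.89$ times that angle. Pulling $\widehat\beta$ toward this eigenvector enlarges the error.

### 1.3 Overview of related work

Envelope estimators are known to be asymptotically at least as efficient as standard ones when they maximize a correct likelihood (Cook, Li and Chiaromonte 2010; Cook, Helland and Su 2013; Cook and Zhang 2015, Proposition 4). The same is true when the envelope is known (Cook and Zhang 2015, Proposition 5). Nothing below contradicts those results.

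For the moment-based estimator, Cook and Zhang (2015, 2016) proved $\sqrt n$-consistency and left the asymptotic variance open. Zhang and Mai (2018) interpreted (1.2) as a quasi-likelihood and selected $u$ consistently. Eck (2023) developed weighted versions and a bootstrap. Ding et al. (2021) and Zhou, Cook and Zou (2024) combined envelopes with the generalized method of moments. They envelope the predictor covariance, whose estimate does not involve $\widehat\beta$. We know of no earlier study of the effect of feedback on efficiency.

Several of our tools are classical. Krylov subspaces are used as in partial least squares (Helland 1988). Expansions of statistics with estimated parameters were studied by Randles (1982). Our correction is the usual optimal use of an overidentifying restriction (Hansen 1982; Qin and Lawless 1994), applied to a restriction derived here. The instability of Algorithm 3 has a numerical counterpart in self-consistent field iteration (Cai et al. 2018).

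### 1.4 Organization and notation

Section 2 gives a first-order theory for methods based on $(\widehat\beta,\widehat V)$. Section 3 treats generalized linear models with normal predictors. Section 4 shows that the losses are not peculiar to normal predictors or to (1.2). Section 5 gives the efficient estimator. Proofs are in the Supplement.

Throughout, $p$ is fixed and $u$ is known, with $1\le u<p$. We write $P$ for the projection onto $\mathcal E$, $Q=I-P$, $H=V^{-1}$ and $\widehat H=\widehat V^{-1}$. Since $\mathcal E=\operatorname{span}(\beta,H\beta,H^2\beta,\ldots)$, there is an orthonormal basis with

$$He_k=h_ke_k,\qquad \beta=\sum_{i\le u}\beta_ie_i,\qquad \beta_i\ne0,\qquad h_1<\cdots<h_u .$$

Coordinates refer to this basis. The index $i\le u$ is material and $j>u$ is immaterial. We put $q(x)=\prod_{i\le u}(x-h_i)$ and $q_i(x)=q(x)/(x-h_i)$. A dagger denotes the Moore–Penrose inverse. Asymptotic moments are moments of the limiting distribution.

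## 2 First-order theory of envelope methods

**Definition 1.** For $(b,G)$ near $(\beta,H)$, with $G$ symmetric, the *envelope residual* $r(b,G)$ is the residual from the orthogonal projection of $G^ub$ onto $\operatorname{span}(b,Gb,\ldots,G^{u-1}b)$. An *envelope method* is a map $T(b,G)$, differentiable at $(\beta,H)$, such that $T(b,G)=b$ whenever $r(b,G)=0$.

Near $(\beta,H)$, the residual vanishes exactly when the $G$-envelope of $b$ has dimension $u$. The last requirement is therefore Fisher consistency.

**Proposition 1.**

1. *The derivative of $r$ at $(\beta,H)$ in the direction $(z,K)$ is*
$$\ell(z,K)=\sum_{j>u}\Big\{q(h_j)z_j+\sum_{i\le u}q_i(h_j)\beta_iK_{ij}\Big\}e_j ,$$
*and $\ell(0,\cdot)$ maps onto $\mathcal E^\perp$.*
2. *The derivative of any envelope method is $z-C\ell(z,K)$ for a unique linear map $C:\mathcal E^\perp\to\mathbb R^p$.*
3. *The moment-based estimator is an envelope method. For it, $Ce_j=0$ if $q(h_j)=0$, and otherwise*
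$$Ce_j=\frac{W_j}{q(h_j)}e_j,\qquad W_j=\frac1{1+t_j},\qquad t_j=\sum_{i\le u}\frac{h_ih_j^2\beta_i^2}{(h_j-h_i)^2}. \tag{2.1}$$

To include pretest and Stein-type combinations of $T$ and $b$ based on $\sqrt n\,r$, we also allow nonlinear limits.

**Definition 2.** A sequence $T_n(b,G)$ is a *regular rule* at $(\beta,H)$ if there is a measurable $\delta$ such that
$$\sqrt n\{b_n-T_n(b_n,G_n)\}\to\delta\{\ell(z,K)\}$$
whenever $\sqrt n(b_n-\beta,G_n-H)\to(z,K)$ and $\ell(z,K)$ lies outside a fixed null set of $\mathcal E^\perp$.

An envelope method is a regular rule with $\delta(\xi)=C\xi$.

**Proposition 2.** *Suppose that $\sqrt n(\widehat\beta-\beta,\widehat H-H)$ has a centered normal limit $(Z,K)$. Suppose also that $\xi=\ell(Z,K)$ has covariance $\Omega$, nonsingular on $\mathcal E^\perp$. Define $D$ by $\mathrm E(\xi\mid Z)=DZ$. For any regular rule, $\sqrt n\{T_n(\widehat\beta,\widehat H)-\beta\}$ converges in distribution to $Z-\delta(\xi)$. If $\delta(\xi)$ is square integrable, this limit has second moment matrix*
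$$V-VD^T\Omega^\dagger DV+\mathrm E\big[\{\delta(\xi)-VD^T\Omega^\dagger\xi\}\{\delta(\xi)-VD^T\Omega^\dagger\xi\}^T\big]. \tag{2.2}$$

Thus $D$ determines which way the estimate should move. If $\widehat H$ is asymptotically independent of $\widehat\beta$, then $D=q(H)$, and the sign in (2.1) is correct. We call $D-q(H)$ the *feedback matrix*.

A reflection shows, at any sample size, that the correct direction cannot be read from $(\widehat\beta,\widehat V)$. Call $T$ equivariant if $T(Ob,OGO^T)=OT(b,G)$ for all orthogonal $O$.

**Proposition 3.** *Let $V(b)>0$ be any covariance function on $b\neq0$. Put $O_b=2bb^T/\|b\|^2-I$ and $V^*(b)=O_bV(b)O_b$. Then $V$ and $V^*$ give the same envelope at every $b$. If the envelope at $\beta$ is one-dimensional, the models $\widehat\beta\sim N\{\beta,V(\beta)/n\}$ and $\widehat\beta\sim N\{\beta,V^*(\beta)/n\}$ agree there. For any equivariant $T$, their plug-in estimates $\widehat T$ and $\widehat T^*$ satisfy*
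$$\tfrac12\|\widehat T-\beta\|^2+\tfrac12\|\widehat T^*-\beta\|^2=\|\widehat c\,\widehat\beta-\beta\|^2+\|\widehat T-\widehat c\,\widehat\beta\|^2,$$
*where $\widehat c\,\widehat\beta$ is the projection of $\widehat T$ onto $\operatorname{span}(\widehat\beta)$.*

On average over the two models, any change in the direction of $\widehat\beta$ is a loss. We next show that such reversals occur in standard regressions.

## 3 Generalized linear models

### 3.1 The feedback matrix

Let $Y\mid X$ have density proportional to $\exp\{y\vartheta-\psi(\vartheta)\}$, where $\vartheta=\alpha+\beta^TX$. Write $w=\psi''(\vartheta)$ and $w'=\psi'''(\vartheta)$. We observe $n$ independent copies of $(X,Y)$ and assume the following.

**Condition (C).** The function $\psi$ is finite on $\mathbb R$, $\psi''>0$, and its derivatives of orders two to four grow at most exponentially. The vector $X$ has an everywhere positive density, and $\mathrm Ee^{c\|X\|}<\infty$ for all $c$.

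The conditions on $\psi$ cover the normal family with known variance and the binomial and Poisson families. Put $\bar w=\mathrm Ew$, $m=\mathrm E(wX)/\bar w$ and $\widetilde X=X-m$. The maximum likelihood estimator satisfies (1.1) with $H=\mathrm E(w\widetilde X\widetilde X^T)$. As in Cook and Zhang (2015), $\widehat H$ is the sample version of $H$ at the fitted parameters.

**Proposition 4.** *Assume (C) and let $N=\ell(0,\widetilde X\widetilde X^T)$. Then Proposition 2 applies with*
$$D=q(H)+\mathrm E(w'N\widetilde X^T),\qquad \Omega=DVD^T+dd^T/\bar w+\Lambda, \tag{3.1}$$
*where $d=\mathrm E(w'N)$, and $\Lambda=\mathrm E(w^2NN^T)$ is nonsingular on $\mathcal E^\perp$.*

### 3.2 Wrong-way shrinkage with normal predictors

Let $X$ be normal with covariance $\Sigma$. Then $\mathcal E$ is also the $\Sigma$-envelope of $\beta$, and $\Sigma e_j=\lambda_je_j$ with $\lambda_j=h_j/\bar w$ for $j>u$. Let $\lambda_1<\cdots<\lambda_u$ be the eigenvalues of $\Sigma$ on $\mathcal E$, and put

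$$\mu_i=\frac{h_i}{\bar w},\qquad \kappa=\frac{\beta^TH\beta}{\bar w\,\beta^T\Sigma\beta}.$$

Thus $\kappa$ is the ratio of the weighted to the unweighted variance of the linear predictor. We call the open interval between $\mu_i$ and $\lambda_i$ the $i$th *window*. The windows do not depend on the immaterial eigenvalues.

**Theorem 1.** *Assume (C) and normal predictors. Let $(Z,Z^{\rm env})$ be the joint limit of $\sqrt n(\widehat\beta-\beta)$ and $\sqrt n(\widehat\beta_{\rm env}-\beta)$.*

1. *The windows are disjoint, and their total logarithmic length is $\sum_i|\log(\lambda_i/\mu_i)|=|\log\kappa|$. In logistic regression, $\kappa<1$.*
2. *The coordinates of $Z^{\rm env}$ are independent. They equal those of $Z$ for $i\le u$, and for $j>u$ with $\lambda_j\in\{\mu_1,\ldots,\mu_u\}$. For every other $j>u$,*
$$\mathrm E(Z^{\rm env}_j\mid Z)=(1-W_jA_j)Z_j,\qquad A_j=\kappa\prod_{i\le u}\frac{\lambda_j-\lambda_i}{\lambda_j-\mu_i}, \tag{3.2}$$
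*and the variance ratio $R_j=\operatorname{var}(Z_j^{\rm env})/\operatorname{var}(Z_j)$ is*
$$R_j=(1-W_jA_j)^2+W_j^2S_j,\qquad S_j=h_j\lambda_j\,\mathrm E\Big\{w^2\Big(\sum_{i\le u}\frac{\beta_i\widetilde X_i}{h_j-h_i}\Big)^2\Big\}. \tag{3.3}$$
3. *$A_j<0$ if and only if $\lambda_j$ lies in a window, and then $R_j>1$.*

The second term of (3.3) is the cost of estimating the predictor distribution. Inside a window, the first term already exceeds one. The loss would therefore remain if $V$ were a known function of $(\alpha,\beta)$.

**Corollary 1.** *Fix $p>u\ge1$ and a family satisfying (C). Then $\operatorname{avar}(\sqrt n\,\widehat\beta_{\rm env})\le V$ in all regressions with normal predictors and envelope dimension $u$ if and only if the family is normal. The ratio $R_j$ is unbounded over such Poisson regressions, and over such logistic regressions with $u=1$.*

The next corollary applies to the 1D algorithm, and to any other Fisher-consistent algorithm, wherever it is differentiable.

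**Corollary 2.** *In Theorem 1, let $\lambda_j$ lie in a window. The linear regression with coefficient $\beta$, unit error variance and $X\sim N(0,H)$ has the same $\beta$ and $V$. Every envelope method that reduces the asymptotic variance along $e_j$ in that linear regression increases it in the generalized linear model.*

Iteration compounds the error.

**Corollary 3.** *In Theorem 1, let $u=1$, $\lambda_j\ne\mu_1$ and $g=1-W_jA_j$. For each fixed $k$, the $k$th iterate of Algorithm 3 has variance ratio*
$$g^{2k}+W_j^2S_j(1+g+\cdots+g^{k-1})^2$$
*along $e_j$. If $\lambda_j$ lies in the window, this ratio grows geometrically in $k$.*

## 4 Beyond normal predictors

### 4.1 Logistic regression with a strong signal

For general predictors it is not obvious that any parameter has a proper envelope. One always does. In logistic regression with a strong signal, enveloping at such a parameter has a universal cost.

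**Theorem 2.** *Assume (C).*

1. *For every $y_0$ in the range of $\psi'$ and every $\rho>0$, there is a parameter $(\alpha,\beta)$ with $\mathrm EY=y_0$, $\|\beta\|=\rho$ and a one-dimensional envelope.*
2. *Consider logistic regression with a fixed continuous predictor density satisfying $0<f(x)\le c_1e^{-c_2\|x\|^2}$ for some $c_1,c_2>0$. Along any sequence of parameters as in part 1 with $y_0$ fixed and $\rho\to\infty$,*
$$H^{1/2}\operatorname{avar}(\sqrt n\,\widehat\beta_{\rm env})H^{1/2}-\Big(P+\frac{12+\pi^2}{18}\,Q\Big)\to0 .$$

The limiting inflation is about 21.5 percent in every immaterial direction. It does not depend on $p$, on $y_0$, or on the shape or collinearity of the predictors. The proof shows that feedback cancels $q(H)$ in this limit, so the envelope residual becomes pure noise.

### 4.2 No regular rule is safe

We now ask whether a different function of $(\widehat\beta,\widehat V)$ could avoid all losses and still gain somewhere.

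**Theorem 3.** *Assume (C). Suppose that the family is Poisson, or that it is non-normal and $u\ge2$. Let $D_{u+1},\ldots,D_p$ be any real numbers. The conditional distribution of $QX$ given $PX$ can be changed so that (C) still holds, $\alpha$, $\beta$ and $V$ are unchanged, $\mathrm E(QX\mid PX)=0$, and*
$$D=\sum_{j>u}D_je_je_j^T .$$
*Consequently, consider all regressions in this family that satisfy (C) and have the given $\beta$ and $V$. Any regular rule at $(\beta,H)$ either is asymptotically equivalent to $\widehat\beta$ in all of them, or has larger asymptotic mean squared error than $\widehat\beta$ in one of them.*

The predictors constructed here satisfy the linearity condition for $\mathcal E$. In Poisson regression every pair $(\beta,V)$ occurs, as is seen by taking $X\sim N(0,H)$ and $\alpha=-\beta^TH\beta/2$. The theorem therefore applies however large the immaterial variation $QVQ$ is relative to $PVP$.

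## 5 Efficient envelope estimation

The missing information is $(D,\Omega)$, and the data supply it. Let $\widehat Q$ project onto the orthogonal complement of $\operatorname{span}(\widehat\beta,\ldots,\widehat H^{u-1}\widehat\beta)$. Let $\widehat\ell$ be the derivative of $r$ at $(\widehat\beta,\widehat H)$, followed by $\widehat Q$. Form $\widehat D$ and $\widehat\Omega$ from (3.1), using sample averages at the fitted parameters, $\widehat\ell$ for $\ell$, and $\widehat\ell(\cdot,0)$ for $q(H)$. Define

$$\widetilde\beta=\widehat\beta-\widehat V\widehat D^T\widehat\Omega^\dagger\,r(\widehat\beta,\widehat H). \tag{5.1}$$

This requires no optimization over a Grassmannian, and neither normality nor the linearity condition.

Let $\mathcal P_u$ consist of all regressions in the given family that satisfy (C) and have envelope dimension $u$, with the predictor distribution otherwise unknown. Regularity of estimators refers to smooth submodels with bounded perturbations of the log density of $X$.

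**Theorem 4.** *At every member of $\mathcal P_u$, $\sqrt n(\widetilde\beta-\beta)$ is asymptotically normal with mean zero and covariance*
$$V_{\rm eff}=V-VD^T\Omega^\dagger DV\le V .$$
*This is the semiparametric efficiency bound for $\beta$ in $\mathcal P_u$, and $\widetilde\beta$ is regular. In particular, some regular estimator improves on $\widehat\beta$ if and only if $D\neq0$.*

With normal predictors and $\lambda_j\notin\{\mu_i\}$, the variance ratio of $\widetilde\beta$ along $e_j$ is $S_j/(S_j+A_j^2)$. It is obtained by replacing $W_j$ in (3.3) with $A_j/(S_j+A_j^2)$. Inside a window this weight is negative: the efficient estimator moves $\widehat\beta$ away from the estimated reducing subspace.

## 6 Discussion

A true envelope constraint of the kind defined by Cook and Zhang (2015) can be used without asymptotic loss. Outside the linear model, however, the estimate and its covariance do not say how to use it. One must also know how the estimated covariance responds to errors in the estimate.

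Proposition 2 applies to any estimator that is jointly asymptotically normal with its estimated covariance, provided $\Omega$ is nonsingular on $\mathcal E^\perp$. The same correction is therefore available in other problems once $D$ and $\Omega$ are estimated consistently. We have proved its semiparametric efficiency only for generalized linear models.

Apart from Proposition 3, our comparisons are first-order ones with $p$ fixed and $u$ known. The correction involves weighted third and fourth moments, and we have not studied its behavior in small samples. Theorem 3 omits logistic regression with $u=1$, for which Corollary 2 and Theorem 2 give the conclusions available here.

# Supplement: Proofs

## A.1 Proposition 1

*Part 1.* Since $q$ is monic of degree $u$, $r(b,G)$ is also the residual of $q(G)b$. This vector vanishes at $(\beta,H)$, so the derivative of $r$ is $Q$ times the derivative of $q(G)b$. The derivative in $b$ gives $q(H)z$. Writing $q(G)e_i=q_i(G)(G-h_iI)e_i$ shows that the derivative in $G$ gives $\sum_i\beta_iq_i(H)QKe_i$. This proves the formula.

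The choice $K=e_ie_j^T+e_je_i^T$ gives $\ell(0,K)=\beta_iq_i(h_j)e_j$. The $q_i$ have no common zero, so $\ell(0,\cdot)$ is onto $\mathcal E^\perp$.

*Part 2.* Near $(\beta,H)$, $r$ lies in a subspace close to $\mathcal E^\perp$, so $r=0$ if and only if $Qr=0$. By part 1, this set is a manifold with tangent space $\ker\ell$. The map $b-T(b,G)$ vanishes on it, so its derivative factors uniquely through $\ell$.

*Part 3.* Let $M=G^{-1}$ and let $(\Gamma,\Gamma_0)$ be orthogonal. The identity $|\Gamma^TF^{-1}\Gamma|=|\Gamma_0^TF\Gamma_0|/|F|$ for $F>0$ gives

$$J(\Gamma)+\log(1+b^TGb)=\log\frac{|\Gamma^TM\Gamma|\,|\Gamma_0^TM\Gamma_0|}{|M|}+\log\{1+b^T\Gamma_0(\Gamma_0^TM\Gamma_0)^{-1}\Gamma_0^Tb\}. \tag{A.1}$$

Both terms on the right are nonnegative. They vanish together exactly when $\operatorname{span}(\Gamma)$ reduces $M$ and contains $b$. When the envelope has dimension $u$, it is therefore the unique minimizer. This proves Fisher consistency.

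Now take $G=H$ and $b=\beta+\sum_jz_je_j$, and parametrize subspaces near $\mathcal E$ by the bases $e_i+\sum_jx_{ij}e_j$. To first order, $\Gamma^TM\Gamma_0$ has entries $x_{ij}(h_j^{-1}-h_i^{-1})$, and $\Gamma_0^Tb$ has entries $z_j-\sum_ix_{ij}\beta_i$. To second order, (A.1) equals

$$\sum_{j>u}\Big\{\sum_{i\le u}\frac{(h_i-h_j)^2}{h_ih_j}x_{ij}^2+h_j\Big(z_j-\sum_{i\le u}x_{ij}\beta_i\Big)^2\Big\}. \tag{A.2}$$

Its Hessian in $x$ is positive definite, because at most one $h_i$ equals $h_j$ and all $\beta_i\neq0$. By compactness of the Grassmannian and the implicit function theorem, the global minimizer is a smooth function of $(b,G)$ near $(\beta,H)$.

If $q(h_j)\ne0$, minimizing (A.2) gives $z_j-\sum_ix_{ij}\beta_i=W_jz_j$. The derivative of $b-T$ in the direction $(e_j,0)$ is thus $W_je_j$. Since $\ell(e_j,0)=q(h_j)e_j$, we obtain (2.1).

Finally, $C$ varies continuously with $h_j$, because $T$ is smooth and $\ell$ is onto. Also $W_j/q(h_j)\to0$ as $h_j\to h_i$. This settles the case $q(h_j)=0$. ∎

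## A.2 Propositions 2 and 3

The convergence in Proposition 2 follows from the extended continuous mapping theorem (van der Vaart 1998, Theorem 18.11), since $\xi$ has a density on $\mathcal E^\perp$. We have $\operatorname{cov}(Z,\xi)=VD^T$. Hence $Z-VD^T\Omega^\dagger\xi$ is centered and independent of $\xi$, with covariance $V-VD^T\Omega^\dagger DV$. This gives (2.2).

In Proposition 3, $O_b$ fixes $b$ and preserves every subspace containing $b$, so the envelopes agree. If $\beta$ is an eigenvector of $V(\beta)$, then $O_\beta$ commutes with $V(\beta)$, and $V^*(\beta)=V(\beta)$. Equivariance gives $\widehat T^*=O_{\widehat\beta}\widehat T$. The midpoint of $\widehat T$ and $\widehat T^*$ is therefore $\widehat c\,\widehat\beta$, and the identity is the parallelogram law. ∎

## A.3 Proposition 4

Write $\vartheta=a+\beta^T\widetilde X$, with $m$ held at its true value. Let $\varepsilon=Y-\psi'(\vartheta)$, and let $\mathbb P_n$ denote a sample average. The information for $(a,\beta)$ is block diagonal, so

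$$\widehat a-a=\mathbb P_n\varepsilon/\bar w+o_p(n^{-1/2}),\qquad \widehat\beta-\beta=\mathbb P_nV\widetilde X\varepsilon+o_p(n^{-1/2}).$$

Let $\check H$ be the sample information at any $\sqrt n$-consistent $(\check a,\check\beta)$. Centering at the fitted weighted mean instead of $m$ changes $\check H$ by $O_p(n^{-1})$. A Taylor expansion, whose remainder is controlled by (C), then gives

$$\check H=\mathbb P_n(w\widetilde X\widetilde X^T)+\mathrm E\big[w'\{\check a-a+\widetilde X^T(\check\beta-\beta)\}\widetilde X\widetilde X^T\big]+o_p(n^{-1/2}),$$

where the expectation is over $X$ only. Since $\ell(0,H)=0$, we have $\mathrm E(wN)=0$ and

$$r(\check\beta,\check H)=D(\check\beta-\beta)+d(\check a-a)+\mathbb P_n(wN)+o_p(n^{-1/2}). \tag{A.3}$$

In particular, $r(\widehat\beta,\widehat H)$ has influence function

$$\xi_0=DV\widetilde X\varepsilon+d\varepsilon/\bar w+wN. \tag{A.4}$$

Its three terms are uncorrelated, because $\mathrm E(\varepsilon\mid X)=0$, $\mathrm E(\varepsilon^2\mid X)=w$ and $\mathrm E(w\widetilde X)=0$. This proves (3.1).

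The coordinates of $N$ are

$$N_j=\widetilde X_jL_j,\qquad L_j=\sum_{i\le u}q_i(h_j)\beta_i\widetilde X_i, \tag{A.5}$$

and each $L_j$ is a nonconstant affine function of $PX$. For nonzero $x\in\mathcal E^\perp$, $x^TN$ is therefore a nonzero polynomial in $X$. Since $X$ has a density, $x^T\Lambda x>0$. ∎

## A.4 Theorem 1

We may take $\mathrm EX=0$. Put $s^2=\beta^T\Sigma\beta$, $\zeta=\beta^TX/s$, $m_0=\mathrm E(w\zeta)/\bar w$ and $B=\beta^TH\beta$. Then $\bar w\kappa=\mathrm E\{w(\zeta-m_0)^2\}$. The vector $X-\Sigma\beta\zeta/s$ is independent of $\zeta$. This gives the first identity below, and the others follow from it:

$$H=\bar w\Big\{\Sigma-(1-\kappa)\frac{\Sigma\beta\beta^T\Sigma}{s^2}\Big\},\qquad \frac{\Sigma\beta}{s^2}=\frac{H\beta}{B},\qquad \bar w\Sigma=H+\frac{1-\kappa}{\kappa}\,\frac{H\beta\beta^TH}{B}. \tag{A.6}$$

Thus the Krylov space of $\beta$ under either matrix is invariant under the other. The two envelopes coincide, and $H=\bar w\Sigma$ on $\mathcal E^\perp$.

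On $\mathcal E$, the matrices $H/\bar w$ and $\Sigma$ differ by a matrix of rank at most one. Their eigenvalues interlace, so the windows are disjoint and the nonzero $\log(\lambda_i/\mu_i)$ have a common sign. Taking determinants in (A.6) gives $\prod_i\mu_i=\kappa\prod_i\lambda_i$.

Gaussian integration by parts gives

$$s\,\mathrm E\{w'(\zeta-m_0)\}=\mathrm E\{w(\zeta-m_0)\zeta\}-\bar w=\bar w(\kappa-1). \tag{A.7}$$

Hence $(\kappa-1)/s$ is the weighted covariance of $w'/w$ and $\zeta$. In logistic regression $w'/w$ is strictly decreasing, so $\kappa<1$. This proves part 1.

The $X_j$, $j>u$, are independent $N(0,\lambda_j)$ variables, independent of $PX$. By (A.5), $d=0$, and $D$ and $\Lambda$ are diagonal and vanish on $\mathcal E$. Thus

$$\xi_j=D_jZ_j+\nu_j,\qquad D_j=q(h_j)+\lambda_j\mathrm E(w'L_j),\qquad \operatorname{var}(\nu_j)=\lambda_j\mathrm E(w^2L_j^2), \tag{A.8}$$

where the $\nu_j$ are independent of each other and of $Z$.

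By (A.6) and (A.7), $\mathrm E(w'\widetilde X)=\bar w(\kappa-1)H\beta/B$. Put $p_i=h_i\beta_i^2/B$, so that $\sum_ip_i=1$. Using $xq_i(x)=q(x)+h_iq_i(x)$,

$$D_j=q(h_j)+(\kappa-1)h_j\sum_ip_iq_i(h_j)=\kappa\Big\{q(h_j)-\frac{1-\kappa}{\kappa}\sum_ip_ih_iq_i(h_j)\Big\}.$$

By the last identity in (A.6) and the determinant formula for a rank-one update, the expression in braces is the characteristic polynomial of $\bar w\Sigma$ on $\mathcal E$, evaluated at $h_j$. Therefore

$$D_j=\kappa\bar w^u\prod_i(\lambda_j-\lambda_i),\qquad q(h_j)=\bar w^u\prod_i(\lambda_j-\mu_i),$$

and $D_j/q(h_j)=A_j$. Substituting (2.1) and (A.8) in $Z^{\rm env}=Z-C\xi$ proves part 2.

The $i$th factor of $A_j$ is negative exactly on the $i$th window, and the windows are disjoint. Since $W_j>0$, part 3 follows. ∎

## A.5 Corollaries 1–3

*Corollary 1.* The number $\kappa$ depends only on $(\alpha,s)$. Suppose that $\kappa\ne1$ for some $(\alpha,s)$. Choose a regression with these values and envelope dimension $u$. Some window is nonempty, and placing $\lambda_p$ in it gives $R_p>1$.

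Suppose instead that $\kappa=1$ for all $(\alpha,s)$. Integration by parts gives $\kappa=1+s^2\,\partial_\alpha^2\log\bar w$. Letting $s\to0$ shows that $w$ is proportional to $e^{c\vartheta}$ for some $c$.

In that case $A_j=1$, $H=\bar w\Sigma$ and $\mathrm Ew^2=\bar w^2e^{c^2s^2}$. Weighting by $w^2$ leaves the covariance of $X$ unchanged. Hence $S_j\ge e^{c^2s^2}t_j$, with equality if $c=0$, and

$$R_j\ge\frac{t_j^2+e^{c^2s^2}t_j}{(1+t_j)^2}.$$

If $c=0$, the family is normal and $R_j=t_j/(1+t_j)<1$. If $c\neq0$, note that $t_j$ runs from $0$ to $\infty$ as $\lambda_j$ runs over $(0,\lambda_1)$. Choosing $t_j=1$ gives $R_j\ge(1+e^{c^2s^2})/4$, which is unbounded in $s$.

For logistic regression with $u=1$, take $\alpha=0$ and let $s\to\infty$. Then $B=\mathrm E(w\vartheta^2)\to0$ and $s\bar w\to(2\pi)^{-1/2}$, so $\kappa\to0$. Choose $\lambda_j/\lambda_1=\kappa/(1-\sqrt B)$. Then $t_j=1$ and

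$$A_j=-\Big(1-\frac{\lambda_j}{\lambda_1}\Big)\frac{1-\sqrt B}{\sqrt B}\to-\infty .$$

So $R_j\to\infty$.

*Corollary 2.* By Proposition 1 and (A.8), the $j$th coordinate of the limit is $(1-C_{jj}D_j)Z_j$ plus terms independent of $Z_j$. The map $C$ is the same in both regressions. In the linear one $D_j=q(h_j)$, so a reduction in variance requires $C_{jj}q(h_j)>0$. In the other, $C_{jj}D_j=C_{jj}q(h_j)A_j<0$, and the variance increases.

*Corollary 3.* Suppose that the $k$th iterate is $\sqrt n$-consistent. By the smoothness proved in Section A.1, the next direction is $e_1+O_p(n^{-1/2})$, up to sign. For the model restricted to this direction, the average score at the true intercept and slope is $O_p(n^{-1/2})$, and the limiting information is nonsingular. By concavity, the refit is $\sqrt n$-consistent.

The refit and the projection of the $k$th iterate are multiples of the same direction, and both multipliers tend to $\beta_1$. Their immaterial coordinates therefore agree up to $o_p(n^{-1/2})$. Since $d=0$ and $DP=0$, (A.3) gives the recursion

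$$Z_j^{(k+1)}=gZ_j^{(k)}-W_j\nu_j/q(h_j),\qquad Z_j^{(0)}=Z_j,$$

with the same $\nu_j$ at every step. Solving it gives the formula. In the window, $g>1$. ∎

## A.6 Theorem 2

*Part 1.* For each $\beta$, the equation $\mathrm E\psi'(\alpha+\beta^TX)=y_0$ has a unique solution $\alpha(\beta)$, with gradient $-m$. The function $\mathrm E\{\vartheta\psi'(\vartheta)-\psi(\vartheta)\}$, evaluated at $(\alpha(\beta),\beta)$, therefore has gradient $\mathrm E(w\vartheta\widetilde X)=H\beta$. At its maximum on the sphere $\|\beta\|=\rho$, the vector $H\beta$ is parallel to $\beta$. The envelope there is one-dimensional.

*Part 2.* It suffices to show that every subsequence has a further subsequence along which the limit holds. Let $\omega=\beta/\rho$ and $x=-\alpha/\rho$, and let $(\omega,\Gamma_0)$ be orthogonal. The numbers $x$ are bounded, since otherwise $\mathrm EY$ would tend to $0$ or $1$ along a subsequence. We may thus assume that $(\omega,\Gamma_0,x)\to(\omega_*,\Gamma_*,x_*)$.

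Put $U=\Gamma_0^TX$ and $f_*(y)=f(x_*\omega_*+\Gamma_*y)$. For any integrable $g$ and polynomial $F$, dominated convergence gives

$$\rho\,\mathrm E\{g(\vartheta)F(U)\}=\iint g(\vartheta)F(y)f\{(x+\vartheta/\rho)\omega+\Gamma_0y\}\,dy\,d\vartheta\to\int g\int Ff_* . \tag{A.9}$$

The logistic weight satisfies $\int w=1$, $\int\vartheta w=0$, $\int\vartheta^2w=\pi^2/3$ and $\int\vartheta w'=-1$. Since $w^2=(w-w'')/6$, it also satisfies $\int\vartheta^2w^2=(\pi^2-6)/18$.

Let $f_0=\int f_*$, $\bar y=\int yf_*/f_0$ and $\Delta=\int(y-\bar y)(y-\bar y)^Tf_*>0$. By (A.9), the weighted mean $a$ of $\vartheta$ tends to zero, and that of $U$ tends to $\bar y$. Use the coordinates $\Gamma_0$ on $\mathcal E^\perp$, and put $\widetilde U=\Gamma_0^T\widetilde X$ and $H_0=\Gamma_0^TH\Gamma_0$. Then $N=(\vartheta-a)\widetilde U$ and $\omega^T\widetilde X=(\vartheta-a)/\rho$. From (A.9),

$$\rho\bar w\to f_0,\qquad \rho H_0\to\Delta,\qquad \rho^3h_1\to\frac{\pi^2f_0}{3},\qquad \rho d\to0,\qquad \rho\Lambda\to\frac{\pi^2-6}{18}\Delta .$$

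Moreover,

$$\rho D\Gamma_0=\rho(H_0-h_1I)+\rho\,\mathrm E\{w'(\vartheta-a)\widetilde U\widetilde U^T\}\to\Delta-\Delta=0,$$

$$\rho^2D\omega=\rho\,\mathrm E\{w'(\vartheta-a)^2\widetilde U\}\to0 .$$

The matrix $V$ is block diagonal, with blocks of orders $\rho^3$ and $\rho$. Hence $DV^{1/2}=o(\rho^{-1/2})$ and $\rho\Omega\to(\pi^2-6)\Delta/18$.

In (2.1), $t_j=\rho^2h_1h_j^2/(h_j-h_1)^2\to0$, so $C/\rho\to\Delta^{-1}$. Therefore $H_0^{1/2}C=\rho^{1/2}\{\Delta^{-1/2}+o(1)\}$. Finally,

$$\operatorname{avar}(\sqrt n\,\widehat\beta_{\rm env})=V-CDV-VD^TC^T+C\Omega C^T .$$

After multiplication on both sides by $H^{1/2}$, the first term is $I$ and the two middle terms tend to zero. The last is $(\pi^2-6)Q/18+o(1)$. ∎

## A.7 Theorem 3

Keep the distribution of $PX$. Given $PX$, let the $X_j$, $j>u$, be independent $N(0,\sigma_j^2)$ variables. Here each $\sigma_j^2$ is a function of $PX$ that is bounded above and bounded away from zero. Then (C) holds and $\mathrm E(QX\mid PX)=0$.

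The material block of $H$ is unchanged. The remaining off-diagonal entries vanish, and the $j$th diagonal entry is $\mathrm E(w\sigma_j^2)$. If this equals $h_j$ for every $j$, then $H$ is unchanged. By (A.5), $D$ is then diagonal, vanishes on $\mathcal E$, and has entries

$$q(h_j)+h_j\frac{\mathrm E(w\sigma_j^2F_j)}{\mathrm E(w\sigma_j^2)},\qquad F_j=\frac{w'}{w}L_j . \tag{A.10}$$

We claim that the continuous function $F_j$ on $\mathcal E$ is unbounded above and below. In the Poisson family $F_j=L_j$, a nonconstant affine function.

Suppose instead that $u\ge2$ and the family is non-normal. The numbers $q_i(h_j)$ are not all equal: they are distinct if $q(h_j)\ne0$, and exactly one is nonzero otherwise. Hence $L_j$ is nonconstant on each hyperplane $\{\vartheta=\vartheta_0\}$ in $\mathcal E$. Choosing $\vartheta_0$ with $\psi'''(\vartheta_0)\neq0$ proves the claim.

Take $\sigma_j^2$ to be a small constant plus the indicator of a ball on which $F_j$ is very large, or very negative. Every ball has positive probability, so the ratio in (A.10) is unbounded in both directions. By convex combination it takes every real value. Rescaling $\sigma_j^2$ leaves the ratio unchanged and achieves $\mathrm E(w\sigma_j^2)=h_j$. This proves the first assertion.

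Now take $D=0$. Then $Z$ and $\xi$ are independent, and a regular rule has asymptotic mean squared error $\operatorname{tr}V+\mathrm E\|\delta(\xi)\|^2$. This exceeds $\operatorname{tr}V$ unless $\delta=0$ almost everywhere. In that case $\sqrt n(T_n-\widehat\beta)\to0$ in probability in every regression satisfying (C) with the given $\beta$ and $V$, because $\xi$ always has a density by Proposition 4. ∎

## A.8 Theorem 4

By (C) and the smoothness of $r$, the estimators $\widehat D$ and $\widehat\Omega$ are consistent. The range of $\widehat\Omega$ lies in the $(p-u)$-dimensional range of $\widehat Q$, and $\Omega$ has rank $p-u$. So $\widehat\Omega^\dagger$ is consistent as well. By (A.4), $\widetilde\beta$ is asymptotically linear with influence function

$$\varphi=V\widetilde X\varepsilon-VD^T\Omega^\dagger\xi_0,$$

whose covariance is $V_{\rm eff}$.

Without the envelope constraint, the scores are
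$$\dot l=(\dot a+z^T\widetilde X)\varepsilon+g(X),$$
with $g$ bounded and centered. Let $\mathcal T$ be their closure in $L^2$. It contains the coordinates of $V\widetilde X\varepsilon$ and $\xi_0$. Along a path with score $\dot l$, the derivative of $\beta$ is $z=\mathrm E(V\widetilde X\varepsilon\,\dot l)$. The derivative of $Qr$ is

$$Dz+d\dot a+\mathrm E(wNg)=\mathrm E(\xi_0\dot l). \tag{A.11}$$

Paths in $\mathcal P_u$ must make (A.11) vanish.

Conversely, suppose that it vanishes. Since $\Lambda$ is nonsingular on $\mathcal E^\perp$, truncating and centering the coordinates of $wN$ gives a bounded centered vector $g_0$ of length $p-u$ with $\mathrm E(wNg_0^T)$ of rank $p-u$. Replace $\vartheta$ by $\vartheta+\tau(\dot a+z^T\widetilde X)$, and multiply the density of $X$ by $1+\tau g+c^Tg_0$. The implicit function theorem solves $Qr=0$ with $c=c(\tau)=o(\tau)$. The resulting path lies in $\mathcal P_u$ and has score $\dot l$.

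A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. The tangent space of $\mathcal P_u$ is therefore
$$\{\dot l\in\mathcal T:\mathrm E(\xi_0\dot l)=0\}.$$
The projection of $V\widetilde X\varepsilon$ onto this space is $\varphi$, so $\varphi$ is the efficient influence function.

The convolution theorem states that every regular estimator has a limit equal to $N(0,\operatorname{var}\varphi)$ plus independent noise. An estimator that is asymptotically linear with influence function $\varphi$ is regular and attains this bound (van der Vaart 1998, Theorem 25.20 and Lemma 25.23). Finally, the range of $D$ lies in $\mathcal E^\perp$, where $\Omega$ is nonsingular. Hence $V_{\rm eff}=V$ if and only if $D=0$. ∎
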